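# LNLQ ERROR BOUNDS WITH A RUNNING SINGULAR VALUE ESTIMATE: THE OPTIMAL AMOUNT OF MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds for LNLQ and CRAIG of Estrin, Orban, and Saunders (2019) need only a few scalars, provided the singular value underestimate is fixed before the first iteration. We determine the cost of lifting this restriction. We study deterministic procedures that read the Golub-Kahan coefficients once and keep $N$ real numbers, updated continuously in exact arithmetic. They must either track the smallest singular value of the bidiagonal, or evaluate the error bounds for an underestimate supplied at any iteration, up to a relative perturbation of that underestimate. For each task the best accuracy is $\exp(-\pi\sqrt{2N})$, up to powers of $N$. Hence $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ scalars are necessary and sufficient for accuracy $\epsilon\to0$. The lower bound holds for matrices of order $N+2$ and condition number at most 5. The upper bound is independent of the matrix and of the number of iterations. Without continuity, at least a constant times $\log^3(1/\epsilon)$ bits are necessary.

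**Key words.** Least-norm problem, LNLQ, CRAIG, Gauss-Radau quadrature, incremental condition estimation, memory lower bound.

**AMS subject classifications.** 41A20, 41A46, 65F10, 65F35, 68W27

## 1. Introduction.

Consider the consistent least-norm problem

$$\underset{x}{\text{minimize}}\ \tfrac12\|x\|^2\quad\text{subject to}\quad Ax=b,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$

LNLQ and CRAIG approximate its solution $x_\star$ and its multipliers using the lower bidiagonal $L_k$ of the Golub and Kahan (1965) process. Estrin, Orban, and Saunders (2019) bound the errors of both methods in terms of a number $\sigma_{\rm est}$ below the smallest nonzero singular value $\sigma_r$ of $A$. Their recurrences are short, but they are tied to the initial choice of $\sigma_{\rm est}$. To use another value at iteration $k$, one stores $L_k$ and reruns them.

Sections 5.3 and 5.5 of that paper suggest two improvements: keeping a running estimate of $\sigma_{\min}(L_k)$, and letting the estimate used in the bounds change as the iterations proceed. We determine how far each can be carried with limited storage. Let $\epsilon_N$ be the best relative accuracy attainable for either task by a deterministic procedure that reads the coefficients once and keeps $N$ continuously updated scalars; see section 2.3. We prove that

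$$\frac{e^{-\pi\sqrt{2N+2}}}{21(N+1)^2}\ \le\ \epsilon_N\ \le\ CN^{14}e^{-\pi\sqrt{2N}}\tag{2}$$

for all large $N$, with an absolute constant $C$. In particular, the storage needed for a given accuracy depends neither on the number of iterations nor on the conditioning of $A$.

**Motivation.** For a fixed underestimate, Hallman (2020) obtains sharp Euclidean error bounds for LSQR and CG, so the underestimate itself is a natural place to seek improvement. Meurant and Tichý (2023) show that the quality of the Gauss-Radau bound can depend on many of its digits, and Estrin et al. (2019) use $\sigma_{\rm est}=(1-10^{-10})\sigma_r$ in their experiments.

Inexpensive running estimates include those of Bischof (1990), Stewart (1999), and Duff and Vömel (2002). Meurant and Tichý (2019) adapt the last of these to CG, together with a simplified bound in which the estimate can be changed freely. Weighted Hardy inequalities (Muckenhoupt, 1972) characterize $\|L_k^{-1}\|$ within a factor of 2. We know of no earlier running estimate that attains a prescribed accuracy with storage independent of $k$ and $A$, and of no earlier lower bound on that storage. The lower bounds of Dereziński, Epperly, and Meyer (2026) concern a different resource, products with $A$.

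Several of our tools are established. The use of the Borsuk-Ulam theorem follows DeVore, Howard, and Micchelli (1989). Root-exponential rational approximation goes back to Newman (1964), and our nodes have the tapered distribution studied by Trefethen, Nakatsukasa, and Weideman (2021). Ingerman, Druskin, and Knizhnerman (2000) use rational approximation to design short three-term schemes, and Casulli and Simunec (2025) compress a running Lanczos process by rational Krylov projection. Our main difficulty is that the nodes must follow a moving singular value while the errors of arbitrarily many compressions stay bounded. We overcome it by moving the nodes rarely and one at a time.

Section 2 reduces both tasks to a recurrence for rational functions. Section 3 proves the lower bounds. Sections 4 and 5 construct and analyze a procedure that attains (2). Section 6 extends it to singular vectors, and section 7 discusses limitations.

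**Notation and assumptions.** Norms are Euclidean, logarithms are natural, and arithmetic is exact. The letter $C$ and the constants implied in estimates by $O(\cdot)$ are absolute. We write $\ell:=\log(1/\epsilon)$ and $G(y):=\log\coth(|y|/2)$. The expansion $G(y)=2\sum_{j\text{ odd}}e^{-j|y|}/j$ gives

$$\int_{-\infty}^{\infty}G(y)\,dy=\frac{\pi^2}{2},\qquad \int_0^\infty yG(y)\,dy=2\sum_{j\text{ odd}}j^{-3}<\frac{\pi^2}{4}.\tag{3}$$

## 2. Background.

### 2.1. The error bounds.

The Golub-Kahan process starts from $\beta_1u_1=b$ and $\alpha_1v_1=A^Tu_1$, and continues with

$$\beta_{k+1}u_{k+1}=Av_k-\alpha_ku_k,\qquad \alpha_{k+1}v_{k+1}=A^Tu_{k+1}-\beta_{k+1}v_k.$$

The coefficients normalize the vectors and are positive until termination. The matrix $L_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$. With $U_k:=[u_1\ \cdots\ u_k]$, we have $T_k:=L_kL_k^T=U_k^TAA^TU_k$. Every positive sequence of coefficients occurs, as we see by taking $A=L_k$ and $b=e_1$.

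For $0<\sigma<\sigma_{\min}(L_{k-1})$, with $\sigma_{\min}(L_0):=\infty$, let $\omega_k(\sigma)$ be the positive value of $\alpha_k$ that would make $\sigma_{\min}(L_k)=\sigma$. The bounds (39), (40), (42), and (44) of Estrin et al. (2019) depend on $\sigma_{\rm est}$ only through $\omega_k(\sigma_{\rm est})$. For example, their bound (42) for the CRAIG iterates is equivalent to

$$\|x_\star-x_{k-1}^C\|\le\frac{\|b-Ax_{k-1}^C\|}{\omega_k(\sigma_{\rm est})},\qquad\text{where}\quad \|b-Ax^C_{k-1}\|=\beta_1\prod_{j<k}\frac{\beta_{j+1}}{\alpha_j}.\tag{4}$$

### 2.2. A recurrence for rational functions.

Let $\mathcal S$ be the set of functions

$$f(z)=\sum_{i=1}^p\frac{w_i}{z-\lambda_i}=\int\frac{d\nu_f(\lambda)}{z-\lambda},$$

with $w_i>0$ and distinct $\lambda_i\ge0$. We call $p$ the degree and denote the largest pole by $\operatorname{top}f$. To the right of $\operatorname{top}f$, the function $f$ decreases from $\infty$ to $0$, and both $zf(z)$ and $z|f'(z)|$ are nonincreasing. For $z>0$, put $\bar f(z):=f(z)$ if $z>\operatorname{top}f$, and $\bar f(z):=\infty$ otherwise. Define

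$$(\mathcal E_kf)(z):=\frac1z+\frac{\beta_{k+1}^2f(z)}{\alpha_k^2-f(z)},\qquad f_1(z):=\frac1z,\qquad f_{k+1}:=\mathcal E_kf_k.\tag{5}$$

At a fixed $z$, this is a form of the recurrence of Meurant and Tichý (2013). The next facts are essentially classical properties of Stieltjes continued fractions.

**Proposition 1.** *Let $f,g\in\mathcal S$.*

*(a) The function $\mathcal E_kf$ is in $\mathcal S$ and has degree one more than $f$. Its largest pole is the solution $z>\operatorname{top}f$ of $f(z)=\alpha_k^2$.*

*(b) If $\theta\ge1$ and $\bar f(\theta z)\le\bar g(z)$ at a point $z$, then $\overline{\mathcal E_kf}(\theta z)\le\overline{\mathcal E_kg}(z)$.*

*(c) The poles of $f_{k+1}$ are $0$ and the eigenvalues of $T_k^{-1}$. Moreover, $\omega_k(\sigma)^2=f_k(\sigma^{-2})$.*

*(d) Every function in $\mathcal S$ of degree $p+1$ with residue $1$ at $0$ equals $f_{p+1}$ for some positive $\alpha_1,\beta_2,\dots,\alpha_p,\beta_{p+1}$. These coefficients depend continuously on its poles and residues.*

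*Proof.* The equation $f=\alpha_k^2$ has one solution between each pair of consecutive poles and one beyond the last. At each solution, $\mathcal E_kf$ has residue $-\alpha_k^2\beta_{k+1}^2/f'>0$. Since $\mathcal E_kf$ vanishes at infinity, (a) follows.

By (a), $\overline{\mathcal E_kf}(z)$ is $1/z$ plus a nondecreasing function of $\bar f(z)$, which is infinite when $\bar f(z)\ge\alpha_k^2$. This gives (b).

If $f(z)=h^T(zI-K)^{-1}h$, the Sherman-Morrison formula shows that $\mathcal E_kf$ is represented in the same way by

$$K^+=(K+hh^T/\alpha_k^2)\oplus0,\qquad h^+=(-\beta_{k+1}h/\alpha_k,\ 1).\tag{6}$$

Let $r_k:=L_k^{-T}e_k$. Then

$$T_k^{-1}=(T_{k-1}^{-1}\oplus0)+r_kr_k^T,\qquad \alpha_{k+1}r_{k+1}=(-\beta_{k+1}r_k,\ 1).\tag{7}$$

By induction, $f_k$ is represented by $K=T_{k-1}^{-1}\oplus0$ and $h=\alpha_kr_k$. Its degree is $k$, so every eigenvalue of $K$ is a pole. Applying (a) with $\omega_k(\sigma)$ in place of $\alpha_k$ completes (c).

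For (d), write the function as $1/z+g(z)$ and set $\beta_{p+1}^2:=-g(0)>0$. The argument for (a) shows that $g/(\beta_{p+1}^2+g)$ is in $\mathcal S$, has degree $p$, and has a pole at $0$. Multiply it by the number $\alpha_p^2$ that makes the residue there $1$. Then $\mathcal E_p$ maps the result to $1/z+g$. We repeat this step until we reach $1/z$. Each step is continuous. ∎

### 2.3. Monitors.

A *monitor* has a fixed initial state $S_1$ and deterministic updates

$$S_{k+1}=\Phi_k(S_k,\alpha_k,\beta_{k+1}).$$

It has no other access to $A$ or to the Golub-Kahan vectors. It *uses $N$ scalars* if $S_k\in\mathbb R^N$ and each $\Phi_k$ is continuous on the arguments that can occur. It *uses $B$ bits* if each $S_k$ takes at most $2^B$ values, in which case $\Phi_k$ is arbitrary. Some such restriction is needed because one real number can encode all of $L_k$.

We consider two tasks with accuracy $\epsilon$. The output maps need not be continuous.

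* **Tracking.** From $S_k$ and $\alpha_k$, return $\hat\sigma_k$ such that $\sigma_{\min}(L_k)\le\hat\sigma_k\le e^\epsilon\sigma_{\min}(L_k)$.
* **Late evaluation.** From $S_k$ and any $0<\sigma<\sigma_{\min}(L_{k-1})$, return $\hat\omega$ such that $\omega_k(e^{-\epsilon}\sigma)\le\hat\omega\le\omega_k(\sigma)$.

In the second task, $\hat\omega=\omega_k(\sigma')$ for some $\sigma'\in[e^{-\epsilon}\sigma,\sigma]$. The resulting error bounds are exactly those for $\sigma_{\rm est}=\sigma'$, so they are rigorous whenever $\sigma<\sigma_r$.

## 3. Lower bounds.

Let $\mathcal P_k$ be the set of problems with $A=L_k$, $b=e_1$, and all singular values in $[\frac12,\frac52]$. On $\mathcal P_k$ we require a correct answer only at iteration $k$, and late evaluation only for $\sigma<\sigma_{\min}(A)$.

### 3.1. A family of well-conditioned problems.

Fix $p\ge1$. For $i=1,\dots,p$ and $c\in[-\frac12,\frac12]^p$, define

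$$x_i:=\pi\sqrt{2i},\qquad \gamma_i:=\tfrac12e^{x_i-x_p},\qquad F_c(z):=\frac1z+\frac1p\sum_{i=1}^p\frac{(1+c_i)\gamma_i}{z-1+\gamma_i}.$$

By Proposition 1(d), $F_c=f_{p+1}$ for coefficients that depend continuously on $c$. Let $S(c)$ be the state $S_{p+1}$ that they produce. Let $E$ be the $p\times p$ matrix with entries $E_{ij}:=\gamma_i\gamma_j/(\gamma_i+\gamma_j)$.

**Proposition 2.** *Suppose a monitor performs either task with accuracy $\epsilon$ on $\mathcal P_{p+1}$. If $S(c)=S(c')$, then $\|E(c-c')\|_\infty\le3p\epsilon$.*

*Proof.* We first check that every choice $\alpha_{p+1}^2\in[\frac23,\frac52]$ gives a problem in $\mathcal P_{p+1}$. The nonzero poles of $F_c$ lie in $[\frac12,1)$, so $\|L_p\|^2\le2$. The proof of Proposition 1(d) gives $\beta_{p+1}^2\le\frac32$. Hence $\|L_{p+1}\|^2\le6$. Also $F_c(4)\le\frac12<\alpha_{p+1}^2$, so $\sigma_{\min}(L_{p+1})>\frac12$.

Put $z_j:=1+\gamma_j$. We claim that

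$$F_c(e^{2\epsilon}z_j)\le F_{c'}(z_j).\tag{8}$$

For tracking, complete both sequences with $\alpha_{p+1}^2=F_{c'}(z_j)\in[\frac23,\frac52]$. The smallest singular value for $c'$ is $z_j^{-1/2}$. The two outputs agree, so the smallest singular value for $c$ is at least $e^{-\epsilon}z_j^{-1/2}$. This is (8).

For late evaluation, complete the sequences with $\alpha_{p+1}^2=F_c(1)$ and $F_{c'}(1)$, respectively. Both values lie in $[1,\frac52]$ and give $\sigma_{\min}(A)=1$. The common output for $\sigma=z_j^{-1/2}$ satisfies $F_c(e^{2\epsilon}z_j)\le\hat\omega^2\le F_{c'}(z_j)$.

Now $|F_c'(z_j)|\le1+3/(8\gamma_j)\le1/\gamma_j$. Since $z|F_c'(z)|$ is nonincreasing, (8) yields

$$F_c(z_j)-F_{c'}(z_j)\le2\epsilon z_j|F'_c(z_j)|\le3\epsilon/\gamma_j.$$

The left side is $(E(c-c'))_j/(p\gamma_j)$, and we may exchange $c$ and $c'$. ∎

**Proposition 3.** *We have*

$$|(E^{-1})_{ij}|\le7e^{x_p},\qquad \log\det E\ge-p\left(\tfrac23x_p+\tfrac14+\log4\right).$$

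*Proof.* The entries of $E$ are $1/(\gamma_i^{-1}+\gamma_j^{-1})$. The formulas for the inverse and determinant of a Cauchy matrix (Schechter, 1959) give

$$|(E^{-1})_{ij}|=\frac4{(\gamma_i+\gamma_j)P_iP_j},\qquad \det E=\prod_i\frac{\gamma_iP_i}2,\qquad P_i:=\prod_{l\ne i}\frac{|\gamma_i-\gamma_l|}{\gamma_i+\gamma_l}.$$

The function $t\mapsto G(x_i-\pi\sqrt{2t})$ decreases as $t$ moves away from $i$. Comparing a sum with an integral and using (3), we obtain

$$-\log P_i=\sum_{l\ne i}G(x_i-x_l)\le\frac1{\pi^2}\int_0^\infty G(x_i-x)\,x\,dx\le\frac{x_i}2+\frac14.$$

Because $\gamma_i+\gamma_j\ge e^{(x_i+x_j)/2-x_p}$, the entries of $E^{-1}$ are at most $4\sqrt e\,e^{x_p}<7e^{x_p}$ in magnitude. Finally,

$$\log(\gamma_iP_i/2)\ge x_i/2-x_p-\tfrac14-\log4,$$

and $\sum_ix_i\ge\int_0^p\pi\sqrt{2t}\,dt=\frac23px_p$. ∎

### 3.2. Scalars and bits.

**Theorem 1.** *A monitor that uses $N$ scalars and performs either task with accuracy $\epsilon$ on $\mathcal P_{N+2}$ satisfies*

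$$\epsilon\ge\frac{e^{-\pi\sqrt{2N+2}}}{21(N+1)^2}.$$

*Proof.* Take $p=N+1$. The map $c\mapsto S(c)$ is continuous from the boundary of the cube, an $N$-sphere, to $\mathbb R^N$. The Borsuk-Ulam theorem gives a boundary point with $S(c)=S(-c)$. By Propositions 2 and 3,

$$1=\|2c\|_\infty\le7pe^{x_p}\cdot3p\epsilon.\qquad∎$$

**Theorem 2.** *Let $p=\lfloor\ell^2/(2\pi^2)\rfloor\ge1$. A monitor that uses $B$ bits and performs either task with accuracy $\epsilon$ on $\mathcal P_{p+1}$ satisfies*

$$B\log2\ge p\left(\frac\ell3-\log(16p)\right)=\frac{\ell^3}{6\pi^2}-O(\ell^2\log\ell).$$

*Proof.* By Proposition 2, the vectors $Ec$ belonging to one state lie in a cube of side $3p\epsilon$. The set of all $Ec$ has volume $\det E$, so $2^B(3p\epsilon)^p\ge\det E$. Apply Proposition 3, using $x_p\le\ell$ and $12e^{1/4}<16$. ∎

Thus a monitor whose words have $O(\ell)$ bits needs at least a constant times $\ell^2$ words, even with discontinuous updates.

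### 3.3. Approximating the bound within a factor.

One might be content with a value of (4) that is too large by a moderate factor. With fixed $N$, no factor works for all underestimates.

**Theorem 3.** *Let $0<\delta<\frac14$ and $k=N+2$. Suppose a monitor uses $N$ scalars and, for all coefficients and all $\sigma\le(1-\delta)\sigma_{\min}(L_{k-1})$, returns from $S_k$ and $\sigma$ a value in $[\omega_k(\sigma)/\Gamma,\ \omega_k(\sigma)]$. Then*

$$\Gamma\ge\tfrac13(4\delta)^{-1/(4N+4)}.$$

*Proof.* Put $p:=N+1$ and $R:=(4\delta)^{-1/(4p)}$. We may assume $R\ge3$. This time let $\gamma_i:=R^{-4i}$ and

$$F_c(z):=\frac1z+\sum_{i=1}^p\frac{R^{c_i}\sqrt{\gamma_i}}{z-1+\gamma_i},\qquad c\in[-1,1]^p.$$

Realize $F_c$ by Proposition 1(d). Each $\sigma=(1+\gamma_j)^{-1/2}$ is admissible, because $\sigma\le1-\gamma_j/4\le1-\delta$ and $\sigma_{\min}(L_p)>1$. Also,

$$0\le\sqrt{\gamma_j}\,F_c(1+\gamma_j)-\tfrac12R^{c_j}\le R^{-2}+2R\sum_{l\ge1}R^{-2l}\le\frac3R.$$

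The Borsuk-Ulam theorem gives $c$ and $-c$ with the same state, and we may assume $c_j=1$ for some $j$. Therefore

$$\Gamma^2\ge\frac{F_c(1+\gamma_j)}{F_{-c}(1+\gamma_j)}\ge\frac{R^2}7.\qquad∎$$

The numerator of (4) can be maintained in one extra scalar. Theorem 3 therefore also applies, with $N+1$ in place of $N$, to monitors that output an approximation of (4) directly.

## 4. A monitor of optimal size.

We approximate $f_k$ by a function $g_k\in\mathcal S$ of bounded degree. Fix a sufficiently large integer $s$, and set

$$q:=\lceil\pi\sqrt s\,\rceil,\qquad \delta_i:=s\,e^{2\pi(\sqrt i-\sqrt s)},\quad i=0,\dots,s.$$

Note that $e^{\pi/\sqrt s}\le\delta_i/\delta_{i-1}\le e^{2\pi}$ and $\delta_{s-2}\ge5$.

### 4.1. The nodes.

For $i=1,\dots,s$, let $\Delta_i$ be the integer power of $2$ in $(\delta_i/(2s^2),\ \delta_i/s^2]$. The *ramps* of index $i$ are the intervals

$$j\Delta_i+\left[\frac{(i-1)\Delta_1}s,\ \frac{i\Delta_1}s\right],\qquad j\in\mathbb Z.$$

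Every $\Delta_i$ is a multiple of $\Delta_1$, so ramps of different indices have disjoint interiors. Let $\psi_i:\mathbb R\to\mathbb R$ be the continuous function that rises linearly from $(j-1)\Delta_i$ to $j\Delta_i$ on the $j$th ramp and is constant between ramps. Then $a-2\Delta_i\le\psi_i(a)\le a$.

For $\xi>0$, define the *nodes*

$$z_i(\xi):=(1+\delta_i)\exp\psi_i(\log\xi).$$

They satisfy

$$(1+\delta_{i-1})\xi<z_i(\xi)\le(1+\delta_i)\xi,\tag{9}$$

because, for large $s$,

$$\log\frac{1+\delta_i}{1+\delta_{i-1}}\ge\frac{\delta_i(1-e^{-\pi/\sqrt s})}{1+s}>2\Delta_i.$$

Thus the nodes follow $\xi$ continuously, but at most one moves at a time.

### 4.2. Compression.

Let $g\in\mathcal S$ have degree $s+q+1$ and $\operatorname{top}g\le\xi$. Represent it as $h^T(zI-K)^{-1}h$ with $K$ symmetric of that order. Put

$$\chi(\lambda):=\prod_{i=1}^s(z_i(\xi)-\lambda),\qquad w:=\chi(K)^{-1}h.$$

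Let the columns of $Q$ be an orthonormal basis of the span of $w,Kw,\dots,K^{s+q-1}w$. Define $\mathcal C_\xi g$ to be the function represented by $\hat K:=Q^TKQ$ and $Q^Th$. For $g$ of smaller degree, set $\mathcal C_\xi g:=g$ and $Q:=I$.

**Proposition 4.** *For $g$ of degree $s+q+1$ as above, the function $\hat g:=\mathcal C_\xi g$ is in $\mathcal S$, has degree $s+q$, and satisfies $\overline{\hat g}\le\bar g$. The difference $g-\hat g$ vanishes at least doubly at every node and to order at least $2q+1$ at infinity. The poles and residues of $\hat g$ depend continuously on $\xi$ and on those of $g$.*

*Proof.* The vector $w$ has a nonzero component along every eigenvector of $K$, and the eigenvalues are simple. We may therefore generate $Q$ by the Lanczos process, without breakdown. Then $\hat K$ is an unreduced tridiagonal with spectrum in $[0,\operatorname{top}g]$, and $Q^Th=\|w\|\chi(\hat K)e_1$. This proves membership, degree, and continuity.

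For $z>\operatorname{top}g$,

$$g(z)=\max_y\ \{2h^Ty-y^T(zI-K)y\}.$$

Restricting $y$ to the range of $Q$ gives $\hat g(z)$, which proves the inequality.

The Lanczos process defines a Gauss rule, so $w^TP(K)w=\|w\|^2e_1^TP(\hat K)e_1$ for every polynomial $P$ of degree at most $2s+2q-1$ (Golub and Meurant, 2010). Hence $\nu_g$ and $\nu_{\hat g}$ give the same integral to each $P/\chi^2$. These functions include $(z_i-\lambda)^{-1}$, $(z_i-\lambda)^{-2}$, and $1,\lambda,\dots,\lambda^{2q-1}$. ∎

### 4.3. Complete algorithm.

> **Algorithm 1.** Compressed Gauss-Radau monitor
>
> Set $g_1(z)=1/z$ and $\xi_1=0$. For $k=1,2,\dots$:
>
> 1. For any requested $\sigma$, return $\hat\omega=g_k(\sigma^{-2})^{1/2}$.
> 2. Read $\alpha_k$. Let $\xi_{k+1}$ be the larger of $\xi_k$ and the largest solution of $g_k(z)=\alpha_k^2$.
> 3. Return $\hat\sigma_k=\xi_{k+1}^{-1/2}$.
> 4. Read $\beta_{k+1}$ and set $g_{k+1}=\mathcal C_{\xi_{k+1}}\mathcal E_kg_k$.

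The state consists of $\xi_k$ and the poles and residues of $g_k$, whose degree is $\min(k,s+q)$. By Propositions 1 and 4, the monitor uses $2(s+q)+1$ scalars. By (6), a step involves a fixed number of dense factorizations and eigenvalue problems of order at most $s+q+1$.

The same propositions give, by induction,

$$\bar g_k\le\bar f_k,\qquad \operatorname{top}g_k\le\xi_k\le\operatorname{top}f_k.\tag{10}$$

## 5. Accuracy of the monitor.

### 5.1. An interpolation estimate.

Let $M:=16e^{4\pi}$ and $\eta:=C_0s^8\delta_0$, where $C_0\ge M$ is a sufficiently large absolute constant. Thus $\eta=C_0s^9e^{-2\pi\sqrt s}$.

**Proposition 5.** *Let $f,g\in\mathcal S$, $\xi>0$, and $z=(1+\mu)\xi$. Assume one of the following.*

*(i) We have $\mu\ge5$, all poles of $f$ and $g$ are at most $2\xi$, and $f-g$ vanishes to order at least $2q+1$ at infinity.*

*(ii) We have $4\eta\le\mu<5$, all poles of $f$ and $g$ are at most $\zeta:=(1+\mu/(16s^2))\xi$, and $f-g$ vanishes at least doubly at every node $z_i(\xi)>\zeta$, with at most one exception.*

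*Then $f((1+2\eta)z)\le g(z)$.*

*Proof.* In case (i), the first $2q$ moments agree, so

$$f(z)-g(z)=\int\frac{(\lambda/z)^{2q}}{z-\lambda}\,d(\nu_f-\nu_g)\le3^{-2q}f(z)\le\eta f(z).$$

Since $\eta\le\frac12$, we obtain $g(z)\ge f(z)/(1+2\eta)\ge f((1+2\eta)z)$.

In case (ii), call a node *good* if it exceeds $\zeta$ and is not the exception. We may assume $z$ is not a good node. Let $i$ be least with $\delta_{i-1}\ge\mu$. One of the nodes $i$ and $i+1$ is good; call it $z_0$. By (9),

$$0<z_0-z\le e^{6\pi}\mu\xi.\tag{11}$$

Taking the product over the other good nodes, define

$$\Pi(\lambda):=\prod_i\frac{\sqrt{\lambda-\zeta}-\sqrt{z_i-\zeta}}{\sqrt{\lambda-\zeta}+\sqrt{z_i-\zeta}},\qquad \varphi(\lambda):=\frac{(\Pi(\lambda)+\Pi(\lambda)^{-1})^2}{4(z_0-\lambda)}.$$

Changing the sign of $\sqrt{\lambda-\zeta}$ inverts $\Pi$. Hence $\varphi$ is rational, with poles of order at most two, all at good nodes. For $\lambda\le\zeta$ we have $|\Pi(\lambda)|=1$, so $0\le\varphi(\lambda)\le1/(z_0-\lambda)$. At $z$ we have $0<1/\varphi(z)\le4\Pi(z)^2(z_0-z)$.

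The function $(1-\varphi(\lambda)/\varphi(z))/(z-\lambda)$ vanishes at infinity and has poles only where $\varphi$ does. By partial fractions, its integrals with respect to $\nu_f$ and $\nu_g$ agree. Therefore

$$f(z)-g(z)=\int\frac{\varphi(\lambda)}{\varphi(z)(z-\lambda)}\,d(\nu_f-\nu_g)\le4\Pi(z)^2(z_0-z)\,|f'(z)|.\tag{12}$$

To bound $\Pi(z)$, write $z_i=(1+\mu_i)\xi$ and

$$b_i:=\frac{|\sqrt\mu-\sqrt{\mu_i}|}{\sqrt\mu+\sqrt{\mu_i}},\qquad c:=\frac\mu{16s^2}.$$

The factor of $|\Pi(z)|$ with index $i$ is $|\mu-\mu_i|/(\sqrt{\mu-c}+\sqrt{\mu_i-c})^2$, which is at most $(1-\frac1{2s})^{-2}b_i$. For nodes $z_i\le\zeta$ we have $b_i\ge1-\frac1{2s}$. Consequently

$$|\Pi(z)|\le4\,{\prod}'\,b_i,\tag{13}$$

where the prime means that at most two indices in $\{1,\dots,s\}$ are omitted.

Write $\mu=\delta_0e^{2\pi\sqrt\tau}$ and $\mu_i=\delta_0e^{2\pi\sqrt{t_i}}$, so that $0<\tau<s$ and $i-1<t_i\le i$. Then $-\log b_i=H(t_i)$, where $H(t):=G(\pi(\sqrt t-\sqrt\tau))$. The function $H$ increases up to $\tau$ and decreases afterwards. Use $H(t_i)\ge H(i)$ for $i\ge\lceil\tau\rceil+1$ and $H(t_i)\ge H(i-1)$ for $i\le\lfloor\tau\rfloor$, and discard the two largest terms on each side. This gives

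$${\sum}'\,H(t_i)\ge\int_{[0,s]\setminus[\tau-4,\tau+4]}H(t)\,dt.\tag{14}$$

We estimate the right side in three parts. With $X:=\log(\mu/\delta_0)$, the substitution $x=2\pi\sqrt t$ and (3) give

$$\int_0^\infty H(t)\,dt\ge\frac1{2\pi^2}\int_{-\infty}^\infty G\Big(\frac{x-X}2\Big)x\,dx=\frac X2.$$

Next, $Y:=2\pi\sqrt s-X\ge\log(s/5)$, so

$$\int_s^\infty H(t)\,dt=\frac1{2\pi^2}\int_Y^\infty G(y/2)(X+y)\,dy\le C\sqrt s\,e^{-Y/2}=O(1).$$

Finally, $\coth y\le1+1/y$ gives $H(t)\le\log(1+4\sqrt s/(\pi|t-\tau|))$ on $[0,s]$. The part of $[0,s]$ within distance $4$ of $\tau$ thus contributes at most $4\log s+O(1)$.

By (13) and (14), $\Pi(z)^2\le Cs^8\delta_0/\mu$. With (11) and (12), this yields $f(z)-g(z)\le\eta\xi|f'(z)|$ if $C_0$ is large enough. On the other hand, $2\eta\xi\le\mu\xi/2\le z-\zeta$, so

$$f(z)-f(z+2\eta\xi)=\int\frac{2\eta\xi\,d\nu_f(\lambda)}{(z-\lambda)(z+2\eta\xi-\lambda)}\ge\eta\xi|f'(z)|.$$

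Hence $f((1+2\eta)z)\le f(z+2\eta\xi)\le g(z)$. ∎

### 5.2. Accumulation of errors.

Applying Proposition 5 once per iteration would give an error proportional to $k$. Instead, we look back from iteration $k$ and divide the entire history into $O(s^5)$ groups. Each group costs one application, however many iterations it contains.

**Theorem 4.** *Let $J:=\lceil5Ms^5\rceil$ and $\epsilon:=(J+2)\eta=O(s^{14}e^{-2\pi\sqrt s})$. For all $s$ above an absolute constant, Algorithm 1 performs both tasks with accuracy $\epsilon$, at every iteration and for every positive sequence of coefficients.*

*Proof.* We may assume $e^{2\epsilon}\le2$. We prove by strong induction on $k$ that

$$\bar f_k(e^{2\epsilon}z)\le g_k(z)\qquad\text{for all }z>\xi_k.\tag{15}$$

If $z>\xi_{k+1}$, then $g_k(z)<\alpha_k^2$. Hence (15) and Proposition 1(a) imply

$$\operatorname{top}f_{k+1}\le e^{2\epsilon}\xi_{k+1}.\tag{16}$$

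The theorem follows from (10), (15), (16), and Proposition 1(c).

For $k=1$, (15) is immediate. Fix $k\ge2$. The induction hypothesis and (16) give

$$\operatorname{top}f_j\le2\xi_j,\qquad 2\le j\le k.\tag{17}$$

*The groups.* Put $a_j:=\log\xi_j$ and $I_i:=[a_k-Ms^2\delta_i,\ a_k]$. For each $i=1,\dots,s$, mark the left endpoint of $I_i$ and every endpoint in $I_i$ of a ramp of index $i$. This makes at most $4Ms^4+3$ marks for each $i$. The marks divide $(-\infty,a_k]$ into at most $J$ intervals, where each mark belongs to the interval on its right.

Group the indices $j=2,\dots,k$ by the interval containing $a_j$. The groups consist of consecutive indices because $a_j$ is nondecreasing.

Consider a group $j_0+1,\dots,j_1$. Call a node *fixed* if its position $z_i(\xi_j)$ is the same throughout the group. If $a_{j_1}\in I_i$, the group's interval lies in $I_i$ and has no endpoint of a ramp of index $i$ in its interior. Thus either $\psi_i$ is constant on that interval, or the interval lies in a ramp of index $i$. Ramps have disjoint interiors, so

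$$\text{all nodes }i\text{ with }a_{j_1}\in I_i\text{ are fixed, with at most one exception.}\tag{18}$$

*Omitting the compressions in one group.* Define $\tilde g_{j_0}:=g_{j_0}$ and $\tilde g_{j+1}:=\mathcal E_j\tilde g_j$. Let $y$ be a fixed node. We claim that, for $j_0\le j\le j_1$, we have $\operatorname{top}\tilde g_j<y$ and $\tilde g_j-g_j$ vanishes at least doubly at $y$.

This holds for $j=j_0$. If it holds for some $j<j_1$, then $y>\xi_{j+1}$ gives $\tilde g_j(y)=g_j(y)<\alpha_j^2$. Hence $\operatorname{top}\tilde g_{j+1}<y$. The identity

$$\mathcal E_j\tilde g_j-\mathcal E_jg_j=\frac{\alpha_j^2\beta_{j+1}^2(\tilde g_j-g_j)}{(\alpha_j^2-\tilde g_j)(\alpha_j^2-g_j)}$$

and Proposition 4 preserve the double zero, which proves the claim. They also show that $\tilde g_j-g_j$ vanishes to order at least $2q+1$ at infinity, whether or not any node is fixed.

*The error of one group.* Put $F:=\tilde g_{j_1}$, $\xi:=\xi_{j_1}$, $\theta:=1+2\eta$, and $z_*:=(1+4\eta)\xi_k$. We show that

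$$\bar F(\theta z)\le g_{j_1}(z)\qquad\text{for all }z\ge z_*.\tag{19}$$

Write $z=(1+\mu)\xi$. Then $\mu\ge4\eta$ and $a_k-a_{j_1}\le\log(1+\mu)\le\mu$.

Suppose first that $\mu\ge5$. By (10) and Proposition 1(b), $\bar F\le\bar f_{j_1}$. Thus $\operatorname{top}F\le2\xi$ by (17), and Proposition 5(i) applies.

Suppose next that $\mu<5$. By (18), all nodes with $\delta_i\ge\mu/(Ms^2)$ are fixed, with at most one exception. These include all nodes beyond $\zeta=(1+\mu/(16s^2))\xi$. Let $i$ be the least index with $\delta_i\ge\mu/(Ms^2)$. Then $i\ge1$ because $\mu\ge4\eta>Ms^2\delta_0$, and

$$\delta_{i+1}\le e^{4\pi}\delta_{i-1}<\mu/(16s^2).$$

One of the nodes $i$ and $i+1$ is therefore fixed and lies below $\zeta$. The claim above gives $\operatorname{top}F<\zeta$, and Proposition 5(ii) applies. This proves (19).

*Combining the groups.* Suppose $\bar f_{j_0}(\theta^lz)\le g_{j_0}(z)$ for all $z\ge z_*$. This holds with $l=0$ before the first group. Proposition 1(b) gives $\bar f_{j_1}(\theta^lz)\le\bar F(z)$ for all such $z$. Applying this at $\theta z$ and using (19), we obtain

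$$\bar f_{j_1}(\theta^{l+1}z)\le g_{j_1}(z),\qquad z\ge z_*.$$

After at most $J$ groups, $\bar f_k(\theta^Jz)\le g_k(z)$ for $z\ge z_*$. For any $z>\xi_k$, apply this at $(1+4\eta)z$. Since $\theta^J(1+4\eta)\le e^{2\epsilon}$ and both functions are nonincreasing, (15) follows. ∎

**Corollary 1.** *The bounds (2) hold for all large $N$. The least number of scalars with which a monitor can perform either task, or both, with accuracy $\epsilon$ on all inputs is*

$$\frac{\ell^2}{2\pi^2}+O(\ell\log\ell),\qquad\epsilon\to0.$$

*Proof.* Choose the largest $s$ with $2(s+q)+1\le N$. Then $2\pi\sqrt s=\pi\sqrt{2N}-O(1)$. Theorems 1 and 4 give (2), and solving for $N$ gives the second statement. ∎

## 6. Extension to singular vectors.

Storage matters more when a vector is wanted as well, because the minimizer of $\|A^Ty\|/\|y\|$ over $\operatorname{Range}(U_k)$ is normally formed from all of $U_k$. Stathopoulos and Orginos (2010) address the corresponding problem for CG with a small window of vectors. Algorithm 1 gives a guarantee that needs no spectral gap.

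**Corollary 2.** *With $(1+o(1))\ell^2/(4\pi^2)$ additional vectors of length $m$ and no additional products with $A$ or $A^T$, one can maintain at every iteration a nonzero $y\in\operatorname{Range}(U_k)$ such that*

$$\|A^Ty\|\le e^\epsilon\sigma_{\min}(L_k)\|y\|.$$

*Proof.* Let $(K_k,h_k)$ represent $g_k$, and let $Q_k$ be the basis used to compress (6) at step $k$. Define $W_1:=1$ and $W_{k+1}:=(W_k\oplus1)Q_k$. These matrices have orthonormal columns and are not stored. By (6) and (7),

$$h_k=\alpha_kW_k^Tr_k,\qquad K_k+h_kh_k^T/\alpha_k^2=W_k^TT_k^{-1}W_k.$$

We store $d_k:=U_kr_k$ and $Y_k:=U_kT_k^{-1}W_k$, which has at most $s+q$ columns. By (7), they satisfy

$$d_{k+1}=\frac{u_{k+1}-\beta_{k+1}d_k}{\alpha_{k+1}},\qquad Y_{k+1}=[\,Y_k\ \ 0\,]\,Q_k+\frac{d_{k+1}h_{k+1}^T}{\alpha_{k+1}}.$$

Let $\lambda$ be the largest eigenvalue of $W_k^TT_k^{-1}W_k$, with unit eigenvector $c$. Put $t:=W_kc$ and $y:=Y_kc$. Then

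$$\|A^Ty\|^2=t^TT_k^{-1}t=\lambda,\qquad \|y\|^2=t^TT_k^{-2}t\ge\lambda^2.$$

The largest $\lambda$ seen so far is $\xi_{k+1}$. Keeping the corresponding $y$ gives $\|A^Ty\|/\|y\|\le\hat\sigma_k$, and Theorem 4 applies. ∎

## 7. Discussion.

The constant scalar storage of the LNLQ bounds depends on fixing $\sigma_{\rm est}$ in advance. If $\sigma_{\rm est}$ may change, the storage must grow with the accuracy, but it need not grow with the iteration count or the condition number. Table 1 summarizes the results.

**Table 1.** *Storage for deterministic monitors, with $\ell=\log(1/\epsilon)$. Scalar counts assume continuous updates.*

| Task | Storage | Source |
|---|---|---|
| Bounds with $\sigma_{\rm est}$ fixed in advance | $O(1)$ scalars suffice | Estrin et al. (2019) |
| Tracking or late evaluation | $(1+o(1))\ell^2/(2\pi^2)$ scalars are necessary and sufficient | Corollary 1 |
| The same, with arbitrary updates | $(1-o(1))\ell^3/(6\pi^2\log2)$ bits are necessary | Theorem 2 |
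| Bound (4) within a constant factor, for every late $\sigma_{\rm est}$ | no fixed number of scalars suffices | Theorem 3 |

Because $\sigma_{\min}(L_k)\ge\sigma_r$, tracking alone does not certify an underestimate, and the error bounds remain conditional on $\sigma_{\rm est}<\sigma_r$. The constants and the power $N^{14}$ in (2) are crude, so Theorem 4 identifies the optimal rate but does not recommend a value of $s$ for practical use. We have not tested Algorithm 1 numerically or analyzed its rounding errors. In particular, we do not prove an upper bound in bits that matches Theorem 2.
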